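# Maximizing the Stability Margin of a Signed Network: A Constant-Factor Approach to Input Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers removing $k$ rows and columns from a matrix $Q-B$, where $Q$ is symmetric diagonally dominant and $B$ is an arbitrary positive semidefinite matrix. Every symmetric matrix has this form. In a signed consensus network, $Q$ and $B$ are the Laplacians of the positive and negative edges, and the removed rows are the input nodes. The *margin* of a selection is the largest $t$ for which the remaining submatrix of $Q-tB$ is positive semidefinite. We give a deterministic polynomial-time algorithm that uses at most $k$ inputs and attains a constant fraction of the optimal margin. With $O(k/\epsilon)$ inputs, the optimal margin is attained within a factor $1+\epsilon$. Neither bound depends on the dimension, the weights, or the spectrum. Hence, if $k$ inputs can stabilize a network whose negative weights have been increased by a fixed percentage, then $O(k)$ inputs that guarantee consensus can be found efficiently. We also show that, unless P = NP, such slack is necessary and both guarantees fail when the terms of $Q$ may couple three variables instead of two.

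## 1 Introduction

When the input nodes of a network hold their states at zero, the other nodes evolve according to a principal submatrix of the system matrix. If all interactions are cooperative, the choice of inputs determines how quickly the network converges. If some are antagonistic, it determines whether the network converges at all.

Clark, Hou, Bushnell, and Poovendran [1] asked for the fewest rows and columns whose removal raises the smallest eigenvalue of a symmetric matrix to a given level. They expressed this requirement as a submodular constraint and obtained a greedy algorithm whose optimality bound depends on the spectrum of the matrix. They left two questions open: whether this dependence can be removed, and what can be guaranteed with a fixed number of inputs.

For signed networks, neither the number of inputs nor the eigenvalue itself can be approximated within a constant factor unless P = NP (Proposition 6). In this paper, we show that both questions have positive answers in terms of the gain margin. Write the matrix as $Q-B$ and let
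$$\mu(S)=\sup\{t\ge 0:\ (Q-tB)(V\setminus S)\succeq 0\},$$
where $V\setminus S$ indexes the rows and columns that remain. In a signed network, $\mu(S)$ is the factor by which the negative weights can be multiplied before stability is lost. Let $\mu_k$ be the best margin achievable with $k$ inputs. For every diagonally dominant $Q$ and every $B\succeq0$, we compute in polynomial time

- a set with $|S|\le k$ and $\mu(S)\ge\mu_k/C$ (Theorem 1), and
- a set with $|S|\le C'k/\epsilon$ and $\mu(S)\ge\mu_k/(1+\epsilon)$ (Theorem 2).

Here $C$ and $C'$ are absolute constants. They are large, and the proof gives $C=2^{677}$. The results therefore determine what can be approximated, but they do not yet give a practical design procedure.

The difficulty is that $B$ is arbitrary. The critical eigenvectors change sign, and the margins of two input sets can differ by an exponentially large factor. Our approach starts with all nodes as inputs and drives the excess $r=|S|-k$ to zero using three operations. The first removes a constant fraction of the excess and loses a constant factor in the margin. If it cannot remove the whole excess, then all but $O(r)$ nodes of an optimal set must be paired with nearby nodes of $S$. The second operation uses this pairing to move the inputs to better positions. The third restores the margin by adding $O(r)$ inputs at a time. Repeating the first operation shrinks $r$ exponentially, while the number of repairs it makes necessary grows only linearly, so losses do not accumulate.

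Section 2 discusses related work, Section 3 collects background, and Section 4 formulates the problem. Section 5 contains the algorithms and their analysis. Section 6 gives extensions and hardness results, and Section 7 concludes.

## 2 Related Work

Stability of signed consensus networks, and their tolerance to negative weights, have been characterized through effective resistance in [2, 3]. These works analyze a given network. The closest work on selecting inputs is [1], whose bound involves the logarithm of a ratio of two matrix-dependent Gaussian integrals. We know of no earlier guarantee for the margin of a signed network that is independent of the size and spectrum of the matrix.

Without negative edges, the smallest eigenvalue of the grounded Laplacian was bounded in [4]. Maximizing it with $k$ inputs is NP-hard, and the objective is not submodular [5]. This is the case $B=I$ of our problem. For a cut analogue of that case, an $\tilde O(\log^{1.5}n)$-approximation with exact budget appears in [6]. Greedy methods have guarantees for the inverse trace [7, 8] and for reducing the spectral radius of a graph [9]. Those analyses use entrywise nonnegativity, which negative edges destroy.

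Several of our tools have precedents.

- The trace-constrained semidefinite program in Section 5.1 is close to the one used by Yalamanchili and Bhaskara [10] to improve algebraic connectivity by adding edges. Its rounding uses the barrier method of [11], and related column selection bounds appear in [12].
- Lemma 7 is a selection result of Kashin–Tzafriri type (see [13]). Insertions and deletions governed by determinant ratios are also used in [14].
- Alternating growth with pruning is familiar from sparse recovery [15], and reserving one center for each of several disjoint regions is familiar from $k$-median rounding [16].

The main new ingredient is the comparison of two input sets in the semidefinite order (Lemmas 6 and 9). It makes the price of a repair proportional to the excess $r$ instead of the budget $k$.

## 3 Notation and Preliminaries

Let $V=\{1,\dots,n\}$, with standard basis vectors $e_u$. We write $M(T)$ for the principal submatrix of $M$ indexed by $T$, and $M_{uv}$ or $M(u,v)$ for an entry. Vectors are viewed as functions on $V$. All data are rational, and running times refer to their bit length.

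A symmetric matrix $Q$ is *diagonally dominant* (SDD) if $Q_{uu}\ge\sum_{v\ne u}|Q_{uv}|$ for all $u$. An *atom* is a vector $e_u$ or $e_u\pm e_v$ with $u<v$. A matrix is SDD if and only if it equals $\sum_a w_aaa^T$, where $a$ ranges over the atoms and $w_a\ge0$. We fix such a representation of $Q$ and define the *energy*
$$\mathcal E(f)=f^TQf=\sum_a w_a(a^Tf)^2 .$$

Principal submatrices of an SDD matrix are SDD. So are Schur complements. Indeed, eliminating an index $p$ removes the entry $Q_{up}$ from row $u$, and changes the other entries of that row by a total of at most $|Q_{up}|\sum_{v\ne p}|Q_{pv}|/Q_{pp}\le|Q_{up}|$.

**Lemma 1.** *Let $Q$ be SDD.*

*(i) If $f_1,\dots,f_m$ have disjoint supports, then $\mathcal E(\sum_i f_i)\le2\sum_i\mathcal E(f_i)$.*

*(ii) Let $\phi:\mathbb R^2\to\mathbb R$ be 1-Lipschitz in the maximum norm, with $\phi(-s,-t)=-\phi(s,t)$. If $g(u)=\phi(f(u),\chi(u))$ for all $u$, then $|a^Tg|\le\max\{|a^Tf|,|a^T\chi|\}$ for every atom $a$. In particular, applying an odd $\ell$-Lipschitz function to the entries of $f$ multiplies its energy by at most $\ell^2$.*

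*Proof:* An atom meets at most two of the supports, which gives (i). For (ii), write $g(u)\pm g(v)=\phi(f(u),\chi(u))-\phi(\mp f(v),\mp\chi(v))$. For $a=e_u$, use $\phi(0,0)=0$. ∎

Now suppose that $Q\succ0$. For $S\subseteq V$, let $G_S$ be $Q(V\setminus S)^{-1}$, padded with zeros to size $n\times n$. Then $G_SQG_S=G_S$, and for every vector $b$,
$$b^TG_Sb=\max\{(b^Tf)^2:\ f|_S=0,\ \mathcal E(f)\le1\}.\tag{1}$$
Hence $G_S$ decreases in the semidefinite order as $S$ grows. For $v\notin S$ we also have
$$\min\{\mathcal E(f): f|_S=0,\ f(v)=1\}=\frac1{G_S(v,v)},\qquad G_{S\cup\{v\}}=G_S-\frac{G_Se_ve_v^TG_S}{G_S(v,v)}.\tag{2}$$

For $i\in S$, let $h_i$ be the function of least energy that equals $1$ at $i$ and $0$ on $S\setminus\{i\}$. It satisfies $h_i^TQf=0$ whenever $f|_S=0$. The matrix $\hat Q=(h_i^TQh_j)_{i,j\in S}$ is the Schur complement of $Q$ onto $S$, so it is SDD and positive definite. We write $d_i=\hat Q_{ii}=\mathcal E(h_i)$.

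**Lemma 2.** *For every $v\in V$, $\sum_{i\in S}|h_i(v)|\le1$. If $T\subseteq S$ and $H_T$ has columns $h_i$, $i\in T$, then*
$$G_{S\setminus T}=G_S+H_T\hat Q(T)^{-1}H_T^T.\tag{3}$$

*Proof:* For signs $\sigma_i$, the function $\sum_i\sigma_ih_i$ is the unique energy minimizer with values $\sigma_i$ on $S$. Clipping it to $[-1,1]$ does not increase its energy, by Lemma 1(ii), so it already takes values in $[-1,1]$. Choosing $\sigma_ih_i(v)=|h_i(v)|$ gives the first claim. Eq. (3) holds because the space of functions vanishing on $S\setminus T$ is the $Q$-orthogonal direct sum of those vanishing on $S$ and the span of $\{h_i:i\in T\}$. ∎

The two semidefinite programs below have bounded feasible regions, each containing an explicit ball whose radius has polynomial bit length. The ellipsoid method therefore finds a rational feasible point within $\delta$ of the optimal value in time polynomial in the input length and $\log(1/\delta)$ [17].

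## 4 Problem Formulation and Motivation

For a symmetric matrix $A$ and a level $\beta$, the problem of [1] is
$$\text{minimize }|S|\quad\text{s.t.}\quad\lambda_{\min}(A(V\setminus S))\ge\beta.\tag{4}$$
A *splitting* is a representation $A-\beta I=Q-B$ with $Q$ SDD and $B\succeq0$. One always exists. Any symmetric $M$ satisfies
$$M=\sum_{u<v}(-M_{uv})(e_u-e_v)(e_u-e_v)^T+\sum_u\Big(\sum_vM_{uv}\Big)e_ue_u^T,$$
and we may put the terms with positive coefficients in $Q$ and the others in $-B$. Our results hold for every splitting.

The margin $\mu(S)\in[0,\infty]$ is nondecreasing in $S$, and the constraint in (4) is equivalent to $\mu(S)\ge1$. We study the problem
$$\text{maximize }\mu(S)\quad\text{s.t.}\quad|S|\le k,\tag{5}$$
whose value is $\mu_k$. It has the following applications.

*Consensus with negative edges.* Let $L=L_+-L_-$, where $L_+$ and $L_-$ are the Laplacians of the positive edges and of the absolute values of the negative edges. The non-input nodes obey $\dot x=-L(V\setminus S)x$. Take $Q=L_+$ and $B=L_-$. If the network is connected and $S\neq\emptyset$, then $(Q+B)(V\setminus S)\succ0$. The identity
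$$Q-B=\frac{2}{t+1}(Q-tB)+\frac{t-1}{t+1}(Q+B)\tag{6}$$
then shows that $\mu(S)>1$ implies convergence to zero. The converse holds because positive definiteness is an open condition. A required convergence rate $\beta>0$ is modeled by $B=L_-+\beta I$.

*Convergence rate.* If there are no negative edges and $B=I$, then $\mu(S)$ is the smallest eigenvalue of the grounded Laplacian.

Laplacians are singular, but the next lemma allows us to assume that $Q\succ0$.

**Lemma 3.** *Scale $Q$ and $B\ne0$ by a common factor so that they are integral, and let $\tau=\operatorname{tr}(Q+B)$. For $\xi>0$, let $\mu'$ be the margin of the pair $(Q+\xi\tau^{-n}I,B)$. Then, for all $S$,*
$$\frac{\mu'(S)-\xi}{1+\xi}\le\mu(S)\le\mu'(S),$$
*and $\mu(S)$ is either zero or at least $\tau^{-n-1}$.*

*Proof:* Restrict all matrices to $V\setminus S$. The nonzero eigenvalues of $Q$ are at most $\tau$ and their product is a positive integer, so each is at least $\tau^{-n}$. The same holds for $Q+B$. If $\mu(S)>0$, then $\ker Q\subseteq\ker B$, and so $B\preceq\tau^{n+1}Q$.

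Suppose that $tB\preceq Q+\xi\tau^{-n}I$. Then $tB\preceq Q+\xi(Q+B)$ on the range of $Q+B$, and both sides vanish on its kernel. This gives the lower bound. The upper bound is immediate. ∎

Take $\xi=\delta\tau^{-n-1}/\alpha$, where $\alpha\ge1$ and $0<\delta<1$. A set that is within a factor $\alpha$ of the optimum for $\mu'$ is then within a factor $\alpha(1+\delta)/(1-\delta)$ of the optimum for $\mu$.

## 5 Proposed Input Selection Approach

This section develops the three operations and then combines them. Except in the statements of Theorems 1 and 2 and in Corollary 1, we assume that $Q\succ0$. Define
$$\Phi(X)=\lambda_{\max}(B^{1/2}XB^{1/2}),\qquad\rho(S)=\Phi(G_S)=1/\mu(S).$$
The function $\Phi$ is monotone in the semidefinite order, subadditive, and positively homogeneous. We call $\rho(S)$ the *cost* of $S$, and we fix an optimal solution $S^*$ of (5).

### 5.1 Adding Inputs

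We first show that $O(q)$ new inputs achieve about half of the improvement available from the best $q$ new inputs. The rounding step is the following lemma.

**Lemma 4.** *Let $M=\sum_ax_aaa^T$, with $x_a\ge0$ and $\operatorname{tr}(MQ^{-1})\le q$, where $q>0$. For any integer $\ell\ge0$, one can choose at most $\ell$ atoms in polynomial time so that every $f$ orthogonal to them satisfies*
$$f^TMf\le\frac{2q}{\ell+2}\,\mathcal E(f).$$

*Proof:* Consider the vectors $\sqrt{x_a}\,Q^{-1/2}a$. Let $K$ be their Gram matrix after projecting out the vectors of the atoms chosen so far. Then $f^TMf\le\lambda_{\max}(K)\mathcal E(f)$ for every $f$ orthogonal to the chosen atoms. Choosing a further atom $a$ with $K_{aa}>0$ replaces $K$ by $K'=K-Ke_ae_a^TK/K_{aa}$. We stop if $K=0$.

Write $N_y(K)=K(I-yK)^{-1}$ and $\delta=1/(2q)$. After $j$ choices, with $y=j\delta$, we maintain
$$yK\prec I,\qquad\operatorname{tr}N_y(K)\le q.$$
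This holds initially. It implies $\lambda_{\max}(K)\le1/(y+1/q)$, which is the desired bound when $j=\ell$.

To preserve the invariant, let $N=N_{y+\delta}(K)$, noting that $(y+\delta)K\prec I$. An eigenvalue $\nu\le q$ of $N_y(K)$ corresponds to the eigenvalue $\nu'=\nu/(1-\delta\nu)$ of $N$. We have $\nu'\le2\nu$ and $\nu'-\nu=\delta\nu\nu'\le\delta\nu'^2$. Therefore
$$\operatorname{tr}N\le2q,\qquad\operatorname{tr}N\le q+\delta\operatorname{tr}N^2.$$

Next, we claim that $N_{y+\delta}(K')=N-Ne_ae_a^TN/N_{aa}$. For invertible $K$, this holds because $N^{-1}=K^{-1}-(y+\delta)I$, and eliminating index $a$ deletes row and column $a$ of the inverse. The general case follows by continuity.

Choose $a$ to maximize $(N^2)_{aa}/N_{aa}$ among indices with $N_{aa}>0$, or equivalently $K_{aa}>0$. The trace then falls by at least $\operatorname{tr}N^2/\operatorname{tr}N\ge\delta\operatorname{tr}N^2$. Since $K'\preceq K$, the invariant is restored. The ratios being compared are rational, because $K$ is diagonally similar to a rational matrix. ∎

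**Proposition 1.** *Given $S$, an integer $q\ge1$, and $0<\eta\le1$, a polynomial-time procedure $\mathrm{Grow}(S,q,\eta)$ returns $S'\supseteq S$ with $|S'|\le|S|+8q/\eta$ such that, for every $X$ with $|X|\le q$,*
$$\rho(S')\le(1+\eta)\,\frac{\rho(S)+\rho(S\cup X)}2 .$$

*Proof:* If $\rho(S)=0$, return $S$. Otherwise, by passing to the submatrices indexed by $V\setminus S$, assume that $S=\emptyset$. Let $G=Q^{-1}$ and $M(x)=\sum_ax_aaa^T$, where the sum is over all $n^2$ atoms. Consider the program
$$\text{maximize }t\quad\text{s.t.}\quad Q+M(x)\succeq tB,\quad\operatorname{tr}(M(x)G)\le q,\quad x\ge0,\ t\ge0.\tag{7}$$
Since $M(x)\preceq qQ$, its value $t^*$ lies between $1/\rho(\emptyset)$ and $(1+q)/\rho(\emptyset)$.

Given $X$, let $M$ be $G(X)^{-1}$ padded with zeros. This is the Schur complement of $Q$ onto $X$, so it is SDD and has the form $M(x)$. It satisfies $\operatorname{tr}(MG)=|X|$, $MGM=M$, and $GMG=G-G_X$. Consequently
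$$(Q+M)^{-1}=G-\tfrac12GMG=\tfrac12(G+G_X),$$
and so $1/t^*\le(\rho(\emptyset)+\rho(X))/2$.

Compute a feasible point $(x,t)$ of (7) with $t\ge t^*/(1+\eta/4)$. Apply Lemma 4 to $M(x)$ with $\ell=\lfloor4q/\eta\rfloor$, and let $S'$ be the union of the supports of the chosen atoms. Then $|S'|\le8q/\eta$. Every $f$ vanishing on $S'$ satisfies
$$t\,f^TBf\le\mathcal E(f)+f^TM(x)f\le(1+\eta/2)\mathcal E(f).$$
The result follows from $(1+\eta/2)(1+\eta/4)\le1+\eta$. ∎

### 5.2 Removing Inputs

Throughout Sections 5.2 and 5.3, $|S|=k+r$ with $r\ge1$. The *territory* of $i\in S$ is
$$U_i=\{v:|h_i(v)|>1/2\}.$$
By Lemma 2 the territories are disjoint, and $U_i\cap S=\{i\}$. For $v\in U_i$, define
$$P_i=G_{V\setminus U_i},\qquad P_{iv}=G_{(V\setminus U_i)\cup\{v\}}.$$
For $v,z\in U_i$, let $\omega_i(v,z)\in[0,\pi/2]$ be the angle between the lines spanned by $P_i^{1/2}e_v$ and $P_i^{1/2}e_z$. These angles obey the triangle inequality, and (2) gives
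$$P_{iv}(z,z)=P_i(z,z)\sin^2\omega_i(v,z).\tag{8}$$
The *core* of the territory is $U_i^\circ=\{v\in U_i:\omega_i(i,v)\le\pi/6\}$. It contains $i$, and by (8) it can be computed in rational arithmetic.

For the analysis only, we classify the nodes $i\in S$ according to $S^*$:

- $i$ is *matched* if $S^*\cap U_i$ is a single node $z_i$ and $z_i\in U_i^\circ$;
- $i$ is *crowded* if $|S^*\cap U_i|\ge2$;
- $i$ is *free* otherwise.

Let $n_m$, $n_c$, and $n_f$ be the numbers of nodes of these three types.

**Lemma 5.** *We have $n_f\ge r$ and $n_m\ge k-2(n_f-r)$.*

*Proof:* Disjointness gives $n_m+2n_c\le k$, and $n_f+n_m+n_c=k+r$. Hence $0\le n_c\le n_f-r$. Substitute this into $n_m=k+r-n_f-n_c$. ∎

For $T\subseteq S$, write $W_T=\sum_{i\in T}h_ih_i^T/d_i$. By (3), each term is the increase in $G_S$ caused by removing one input.

**Lemma 6.** *The set $F$ of free nodes satisfies $W_F\preceq64(G_S+G_{S^*})$.*

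*Proof:* Apply the odd 2-Lipschitz function $s\mapsto\operatorname{sign}(s)\max\{2|s|-1,0\}$ to $h_i$. The result is supported on $U_i$, equals $1$ at $i$, and has energy at most $4d_i$. By (2), $P_i(i,i)\ge1/(4d_i)$.

If $i$ is free, then either $S^*\cap U_i=\emptyset$, or $S^*\cap U_i=\{z\}$ with $\omega_i(i,z)>\pi/6$. In the second case, (8) gives $P_{iz}(i,i)\ge1/(16d_i)$. In both cases there is a function $g_i$ supported on $U_i\setminus S^*$ with $g_i(i)=1$ and $\mathcal E(g_i)\le16d_i$.

Fix a vector $b$. Let $c_i=b^Th_i/d_i$ and $s=b^TW_Fb=\sum_{i\in F}d_ic_i^2$, and put
$$h=\sum_{i\in F}c_ih_i,\qquad g=\sum_{i\in F}c_ig_i.$$
The function $g$ vanishes on $S^*$, and $\mathcal E(g)\le32s$ by Lemma 1(i). The function $g-h$ vanishes on $S$, so it is $Q$-orthogonal to $h$, and therefore $\mathcal E(g-h)\le\mathcal E(g)$. By (1),
$$s=b^Tg-b^T(g-h)\le\sqrt{32s}\left(\sqrt{b^TG_{S^*}b}+\sqrt{b^TG_Sb}\right).$$
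It follows that $s\le64\,b^T(G_{S^*}+G_S)b$. ∎

The set $F$ is unknown, but a comparable set can be found by local search.

**Lemma 7.** *Given vectors $u_i$, $i\in S$, a local search with $O(|S|)$ steps finds $T\subseteq S$ with $\sum_{i\in T}u_iu_i^T\prec I$, such that $|T|\ge|F|/2$ for every $F\subseteq S$ with $\sum_{i\in F}u_iu_i^T\preceq I/8$.*

*Proof:* Start from $T=\emptyset$, and write $Y=\sum_{i\in T}u_iu_i^T$ and $s_i=u_i^T(I-Y)^{-1}u_i$. As long as possible, insert some $i\notin T$ with $s_i\le1/2$, or delete some $i\in T$ with $s_i\ge3$. Both moves preserve $Y\prec I$. They multiply $\det(I-Y)$ by $1-s_i$ and $1+s_i$, respectively. Thus $3^{|T|}\det(I-Y)$ grows by a factor of at least $4/3$ in each step. It starts at $1$ and never exceeds $3^{|S|}$, which bounds the number of steps.

At termination, $\operatorname{tr}(Y(I-Y)^{-1})=\sum_{i\in T}s_i\le3|T|$. Since $(I-Y)^{-1}=I+Y(I-Y)^{-1}$,
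$$\frac{|F\setminus T|}2\le\sum_{i\in F\setminus T}s_i\le\sum_{i\in F\setminus T}\|u_i\|^2+\frac18\operatorname{tr}\big(Y(I-Y)^{-1}\big)\le\frac{|F\setminus T|}8+\frac{3|T|}8 .$$
Hence $|F\setminus T|\le|T|$. ∎

**Proposition 2.** *Suppose that $\Gamma>0$ and $\rho(S),\rho(S^*)\le\Gamma$. A polynomial-time procedure $\mathrm{Prune}(S,\Gamma)$ returns $T\subseteq S$ with*
$$|T|\ge n_f/4\ge r/4,\qquad\rho(S\setminus T)\le2^{13}\Gamma.$$

*Proof:* Lemma 6 gives $\Phi(W_F)\le128\Gamma$. Apply Lemma 7 to $u_i=B^{1/2}h_i/\sqrt{1024\Gamma d_i}$. The determinants that govern the search are rational in the data. We obtain $T_0$ with $|T_0|\ge n_f/2$ and $\Phi(W_{T_0})\le1024\Gamma$.

Next, split $T_0$ into two classes. Process its nodes in increasing order, and place each node $i$ in the class whose current members $j$ have the smaller total weight $|\hat Q_{ij}|$. Let $T$ be the larger class. Let $p_i$ and $p_i'$ be the total weights from $i$ to the earlier and later nodes of $T_0$, so that $p_i+p_i'\le d_i$. For $c\in\mathbb R^T$,
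$$\sum_{j<i}2|\hat Q_{ij}c_ic_j|\le\sum_{j<i}|\hat Q_{ij}|\left(\tfrac32c_i^2+\tfrac23c_j^2\right)\le\sum_i\left(\tfrac34p_i+\tfrac23p_i'\right)c_i^2\le\tfrac34\sum_id_ic_i^2,$$
where all indices range over $T$. Hence $\hat Q(T)\succeq\frac14\operatorname{diag}(d_i)_{i\in T}$. Eq. (3) now gives $G_{S\setminus T}\preceq G_S+4W_T$, so $\rho(S\setminus T)\le4097\Gamma$. ∎

### 5.3 Moving Inputs

If Prune removes fewer than $r$ nodes, then $n_f<4r$, and Lemma 5 shows that at least $k-6r$ nodes are matched. We use this to reposition the inputs within their cores. The first lemma says that a single position is almost as good as any mixture of positions, in all directions at once.

**Lemma 8.** *For every probability distribution $p$ on $U_i^\circ$, there is $v\in U_i^\circ$ with $P_{iv}\preceq4\sum_zp_zP_{iz}$.*

*Proof:* Let $y_z$ be the unit vector in the direction of $P_i^{1/2}e_z$. By (2), $P_{iz}=P_i^{1/2}(I-y_zy_z^T)P_i^{1/2}$. The matrix $Y=\sum_zp_zy_zy_z^T$ has trace one. Let $\lambda$ be its largest eigenvalue, with unit eigenvector $y$, and let $\Pi=I-yy^T$. The other eigenvalues are at most $1/2$, so
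$$I-Y\succeq(1-\lambda)yy^T+\tfrac12\Pi.$$
Since $\sum_zp_z(y^Ty_z)^2=\lambda$, some $v$ has $(y^Ty_v)^2\ge\lambda$. Decomposing any vector $x$ as $(y^Tx)y+\Pi x$, we get
$$\|(I-y_vy_v^T)x\|^2\le2(1-\lambda)(y^Tx)^2+2\|\Pi x\|^2\le4x^T(I-Y)x.$$
Thus $I-y_vy_v^T\preceq4(I-Y)$. Multiply on both sides by $P_i^{1/2}$. ∎

The second lemma bounds the effect of moving many inputs simultaneously.

**Lemma 9.** *Let $J\subseteq S$ and $Z\subseteq V$. Suppose that for each $i\in J$, the set $Z\cap U_i$ is a single node $z_i\in U_i^\circ$. Let $Z'$ be obtained by replacing each $z_i$ with some $v_i\in U_i^\circ$. Then*
$$G_{Z'}\preceq33(G_Z+R),\qquad R=\sum_{i\in J}P_{iv_i}.$$

*Proof:* Let $f$ vanish on $Z'$, with $\mathcal E(f)\le1$. Let $\mathcal E_i(f)$ be the part of the energy due to atoms whose support meets $U_i$. Then $\sum_i\mathcal E_i(f)\le2$.

For $i\in J$, let $\psi_i$ have least energy among the functions supported on $U_i\setminus\{v_i\}$ with $\psi_i(z_i)=f(z_i)$. If $z_i=v_i$, then $f(z_i)=0$ and $\psi_i=0$. We claim that
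$$\mathcal E(\psi_i)\le4\,\mathcal E_i(f).\tag{9}$$

Suppose that $z_i\ne v_i$. Let $\chi$ have least energy among the functions supported on $U_i$ with $\chi(z_i)=f(z_i)$. Both nodes lie in the core, so $\omega_i(v_i,z_i)\le\pi/3$. By (2) and (8), $\mathcal E(\chi)\le\frac34\mathcal E(\psi_i)$. Define
$$g(u)=\operatorname{median}\{-|\chi(u)|,\ f(u),\ |\chi(u)|\}.$$
This function vanishes outside $U_i$ and at $v_i$, and $g(z_i)=f(z_i)$. By the minimality of $\psi_i$ and Lemma 1(ii),
$$\mathcal E(\psi_i)\le\mathcal E(g)=\mathcal E_i(g)\le\mathcal E_i(f)+\mathcal E(\chi)\le\mathcal E_i(f)+\tfrac34\mathcal E(\psi_i),$$
which proves (9).

Let $\psi=\sum_i\psi_i$. Then $\sum_i\mathcal E(\psi_i)\le8$, so $\mathcal E(\psi)\le16$ and $\mathcal E(f-\psi)\le25$. Moreover, $f-\psi$ vanishes on $Z$. For any $b$, Eq. (1) and the Cauchy–Schwarz inequality give
$$|b^Tf|\le|b^T(f-\psi)|+\sum_i|b^T\psi_i|\le5\sqrt{b^TG_Zb}+\sqrt{8\,b^TRb}\le\sqrt{33\,b^T(G_Z+R)b}.$$
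Maximizing over $f$ completes the proof. ∎

**Proposition 3.** *Suppose that $n_f<4r$, $\rho(S)\le\Gamma$, and $\rho(S^*)\le\gamma$, where $0<\gamma\le\Gamma$. A polynomial-time procedure $\mathrm{Move}(S,\gamma)$ returns $S'$ with $|S'|=|S|$ such that*

*(i) $\rho(S')\le825\,\Gamma$, and*

*(ii) $\rho(S'\cup X)\le825\,\gamma$ for some $X$ with $|X|\le20r$.*

*Proof:* Use variables $x_{iv}\ge0$ for $i\in S$ and $v\in U_i^\circ$, and write $x_i=\sum_vx_{iv}$. Consider the semidefinite program
$$\text{minimize }\Phi\Big(\sum_{i,v}x_{iv}P_{iv}\Big)\quad\text{s.t.}\quad x_i\le1\ \ (i\in S),\qquad\sum_{i\in S}x_i\ge k-6r.\tag{10}$$

We first show that its value is at most $2\gamma$. Set $x_{iz_i}=1$ for each matched $i$, and set the other variables to zero. This is feasible by Lemma 5. Let $R^*=\sum_{i\text{ matched}}P_{iz_i}$. For any $b$, the function $R^*b$ vanishes on $S^*$, and Lemma 1(i) gives $\mathcal E(R^*b)\le2b^TR^*b$. By (1),
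$$(b^TR^*b)^2\le(b^TG_{S^*}b)(2b^TR^*b).$$
Hence $R^*\preceq2G_{S^*}$, as required.

The procedure computes a feasible point of (10) with value at most $3\gamma$. Let $J=\{i:x_i\ge1/2\}$. Then
$$|S\setminus J|\le2\sum_{i\in S}(1-x_i)\le14r.$$
For each $i\in J$, Lemma 8 provides $v_i\in U_i^\circ$ with $P_{iv_i}\preceq8\sum_vx_{iv}P_{iv}$. It can be found by testing every candidate. Thus $\Phi(\sum_{i\in J}P_{iv_i})\le24\gamma$. The procedure returns
$$S'=(S\setminus J)\cup\{v_i:i\in J\}.$$

Lemma 9 with $Z=S$ gives $\rho(S')\le33(\Gamma+24\gamma)\le825\Gamma$, which is (i).

For (ii), let $J'$ be the set of matched nodes in $J$, so that $|J'|\ge k-20r$. Let $X=S^*\setminus\{z_i:i\in J'\}$, so that $|X|\le20r$. Apply Lemma 9 to $Z=S^*$ and $J'$. The resulting set $Z'$ is contained in $S'\cup X$ and has cost at most $33(\gamma+24\gamma)=825\gamma$. ∎

The bound in (ii) does not involve $\Gamma$. However much pruning has damaged the set, after one application of Move it lacks only $20r$ nodes of a set whose cost is $O(\gamma)$.

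### 5.4 Algorithms and Analysis

Algorithm 1 combines the three operations. It takes a guess $\gamma$ of the optimal cost. We call one pass through its outer loop a *phase*.

**Algorithm 1.** Selecting at most $k<n$ inputs.

```
procedure Select(Q, B, k, γ)
    S ← V
    loop
        Γ ← 2^12 · γ
        for j = 0, 1, ..., 50
            T ← Prune(S, Γ)
            if |S \ T| ≤ k then return S \ T
            if j < 50 then  S ← S \ T;  Γ ← 2^13 · Γ
        r ← |S| − k
        S ← Move(S, γ)
        repeat 2000 times:  S ← Grow(S, 20r, 1/2)
```

**Theorem 1.** *There is an absolute constant $C$ and a deterministic polynomial-time algorithm that, given an SDD matrix $Q$, a matrix $B\succeq0$, and an integer $k$, returns $S$ with $|S|\le k$ and $\mu(S)\ge\mu_k/C$.*

*Proof:* If $B$ has at most $k$ nonzero diagonal entries, removing those indices gives infinite margin. Assume otherwise, so that $k<n$. First let $Q\succ0$, and suppose that $\gamma\ge\rho(S^*)$.

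We show by induction that every phase begins with $\rho(S)\le2^{12}\gamma$ and positive excess $r_0=|S|-k$. This holds for $S=V$, whose cost is zero.

By Proposition 2, $\rho(S)\le\Gamma$ at every call to Prune. At the last call, $\Gamma=2^{662}\gamma$. Hence any set that is returned has cost at most $2^{675}\gamma$.

Suppose that the phase does not return. Each of the first 50 calls removes at least a quarter of the excess. Since $(3/4)^5<1/4$,
$$1\le r\le(3/4)^{50}r_0\le2^{-20}r_0.$$
The last call gives $n_f/4\le|T|<r$, so Proposition 3 applies. After Move, $\rho(S)\le825\cdot2^{662}\gamma$, and there is a set $X$ with $|X|\le20r$ and $\rho(S\cup X)\le825\gamma$. The latter inequality persists as $S$ grows. By Proposition 1, each call to Grow therefore turns a cost $\rho$ into a cost of at most $\frac34(\rho+825\gamma)$. Since $(3/4)^3<1/2$, the phase ends with
$$\rho(S)\le(3/4)^{2000}\cdot825\cdot2^{662}\gamma+3\cdot825\gamma\le3300\gamma<2^{12}\gamma.$$
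Each call to Grow adds at most $320r$ nodes. The new excess is therefore positive and at most
$$640001\,r\le640001\cdot2^{-20}r_0<\tfrac23r_0.$$
This completes the induction. It also shows that the algorithm returns within $O(\log n)$ phases.

It remains to choose $\gamma$. Some index $v\notin S^*$ has $B_{vv}>0$, so
$$\min_{v:B_{vv}>0}B_{vv}/Q_{vv}\le\rho(S^*)\le\operatorname{tr}(BQ^{-1}).$$
Try, in increasing order, the polynomially many powers of two between the lower bound and twice the upper bound. Abandon a run if one of its phases ends without reducing the excess by the factor $2/3$. Stop at the first run that returns a set of cost at most $2^{675}\gamma$, which is an exact semidefiniteness test. This happens for some $\gamma\le2\rho(S^*)$, so the output has cost at most $2^{676}\rho(S^*)$.

For singular $Q$, Lemma 3 with $\delta=1/3$ loses another factor of two. Thus $C=2^{677}$ suffices. ∎

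With additional inputs, the loss in the margin can be made arbitrarily small.

**Theorem 2.** *There is an absolute constant $C'$ and a deterministic polynomial-time algorithm that, given $Q$, $B$, and $k$ as in Theorem 1 and $0<\epsilon\le1$, returns $S$ with $|S|\le C'k/\epsilon$ and $\mu(S)\ge\mu_k/(1+\epsilon)$.*

*Proof:* We may assume that $k\ge1$. We may also assume that $\epsilon\ge1/n$, since otherwise $S=V$ suffices. First let $Q\succ0$, and start from the set given by Theorem 1.

If $\rho(S)\le(1+g)\rho(S^*)$, apply $\mathrm{Grow}(S,k,\eta)$ with $\eta=\min\{1,g\}/8$. Proposition 1 with $X=S^*$ bounds the new cost by
$$(1+\eta)(1+g/2)\,\rho(S^*)\le(1+3g/4)\,\rho(S^*),$$
and at most $64k/\min\{1,g\}$ nodes are added.

Do this for $g=C,\frac34C,(\frac34)^2C,\dots$ as long as $g>\epsilon$. The steps with $g\ge1$ add $O(k\log C)$ nodes. The remaining steps add at most $256k/\epsilon$ nodes, by summing a geometric series. For singular $Q$, run this procedure with $\epsilon/3$ and apply Lemma 3 with $\delta=\epsilon/10$. ∎

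We now return to problem (4). Let $k(t)$ be the least size of a set with margin at least $t$. Then $k(1)$ is the optimal value of (4), and $k(1+\epsilon)$ is the optimal value after $B$ has been increased by the factor $1+\epsilon$.

**Corollary 1.** *Let $A$ be any symmetric matrix, let $A-\beta I=Q-B$ be any splitting, and let $0<\epsilon\le1$. In polynomial time one can find $S$ with $\mu(S)>1$, and hence $\lambda_{\min}(A(V\setminus S))\ge\beta$, such that*
$$|S|\le\min\left\{k(2C),\ \frac{2C'}{\epsilon}\,k(1+\epsilon)\right\}.$$

*Proof:* Let $t_0=(1+\epsilon)/(1+\epsilon/2)$, so that $1<t_0<2$. For each $k=0,\dots,n$, run both algorithms, the second with accuracy $\epsilon/2$. Return the smallest output with margin at least $t_0$. The first algorithm produces such an output for $k=k(2C)$, and the second does so for $k=k(1+\epsilon)$. ∎

In particular, suppose that some $k$ inputs stabilize a connected signed network with a ten percent gain margin. Then Corollary 1 and (6) give $O(k)$ inputs that guarantee consensus, whatever the size, topology, and weights of the network.

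## 6 Extensions and Limitations

This section extends Theorem 1 to other input models, and then shows in which respects the guarantees cannot be strengthened.

### 6.1 Scaled Matrices, Restricted Inputs, and Finite Gains

Margins are unchanged when $(Q,B)$ is replaced by $(DQD,DBD)$ for a positive diagonal matrix $D$. Theorems 1 and 2 therefore hold whenever some such scaling makes $Q$ SDD. This includes all symmetric positive definite M-matrices. A scaling can be found from the linear inequalities $Q_{uu}D_{uu}\ge\sum_{v\ne u}|Q_{uv}|D_{vv}$ and $D_{uu}\ge1$.

**Proposition 4.** *Theorem 1 holds, with a different absolute constant, in each of the following settings.*

*(i) The inputs must belong to a given set $V'\subseteq V$.*

*(ii) An input at $v$ applies a finite feedback gain $\alpha_v>0$, so that the margin is $\sup\{t\ge0:Q+\sum_{v\in S}\alpha_ve_ve_v^T\succeq tB\}$.*

*Proof:* (i) By Lemma 3, assume that $Q\succ0$. Form $\hat Q$ and $H=H_{V'}$ for the set $V'$. Let $\hat\rho$ be the cost for the pair $(\hat Q,H^TBH)$. By (3), every $S\subseteq V'$ satisfies
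$$\max\{\rho(V'),\hat\rho(S)\}\le\rho(S)\le\rho(V')+\hat\rho(S).$$
A $C$-approximation for $\hat\rho$ is therefore a $(C+1)$-approximation for $\rho$.

(ii) For each $v$, add a node $v'$ and the energy term $\alpha_v(f(v)-f(v'))^2$, and pad $B$ with zeros. If $v'$ is an input, this term equals $\alpha_vf(v)^2$. Otherwise its minimum over $f(v')$ is zero. Apply (i) with the new nodes as $V'$. ∎

### 6.2 Hardness of Approximation

First, the factor in Theorem 1 cannot be brought arbitrarily close to one.

**Proposition 5.** *It is NP-hard to approximate (5) within a factor smaller than $4/3$, even for signed networks with weights $\pm1$.*

*Proof:* It is NP-hard to decide whether a cubic graph on $m$ vertices has a vertex cover of size $k$ [18]. Give its edges weight $-1$, join a new hub to every vertex with weight $1$, and allow $k+1$ inputs. If the cover exists, select it together with the hub. The remaining submatrices of $Q$ and $B$ are $I$ and $3I$, so the margin is at least $1/3$.

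Suppose that no such cover exists, and let $T$ be the set of original vertices that are not inputs. If $T$ contains an edge $uv$, the vector $e_u-e_v$ shows that the margin is at most $2/8$. Otherwise the inputs form a minimum vertex cover of size $k+1$, and the hub is not an input. Then $T$ is a maximum independent set, so $|T|\ge m/4$. Let $f$ equal $1$ on $T$, $|T|/m$ at the hub, and $0$ elsewhere. Then $f^TQf=|T|(1-|T|/m)$ and $f^TBf=3|T|$, so the margin is again at most $1/4$. ∎

An SDD form is a sum of squares of linear forms in at most two variables each. The next result shows that two cannot be replaced by three, and that Corollary 1 needs its slack. The reduction follows those for sparse solutions of linear systems [19, 20]. It uses the following theorem of Bellare, Goldwasser, Lund, and Russell, as stated in [21]: for every constant $c\ge1$, it is NP-hard to distinguish set systems in which $k$ sets partition the ground set from those in which every cover uses more than $ck$ sets.

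**Proposition 6.** *Let $c\ge1$ be a constant.*

*(i) Suppose that $Q\succ0$ is a nonnegative combination of squares of linear forms in at most three variables each, and that $B$ has rank one. It is NP-hard to distinguish $\mu_k\ge2^n$ from $\mu_{\lfloor ck\rfloor}\le1/2$.*

*(ii) For a signed Laplacian, it is NP-hard to distinguish the case in which $k$ inputs make the remaining submatrix positive definite from the case in which every set of at most $ck$ inputs leaves a negative eigenvalue.*

*Proof:* (i) Take a set system on $m$ elements in which every element belongs to some set. Create a variable $y_u$ for each element. For each set $\{u_1,\dots,u_p\}$, create its own variables $x_1,\dots,x_p$ and the *residuals* $x_j-x_{j-1}-y_{u_j}$, where $x_0=0$. Let $n$ be the total number of variables, and define
$$f^TQf=\sum_uy_u^2+2^{n+1}m\sum(\text{residual})^2,\qquad f^TBf=2\Big(\sum_uy_u\Big)^2.$$

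If $k$ sets partition the elements, remove the last variable of each. Then $-\sum_uy_u$ is a sum of $m$ distinct residuals, and the Cauchy–Schwarz inequality gives margin at least $2^n$.

Suppose instead that every cover uses more than $ck$ sets. Associate $y_u$ with $\{u\}$, and $x_j$ with $\{u_1,\dots,u_j\}$. Each of these lies inside a set of the system. If at most $ck$ variables are removed, some element $u$ therefore lies in none of their associated sets. Take $y=e_u$, and choose the other variables so that all residuals vanish. This vector vanishes on the removed variables, with $f^TQf=1$ and $f^TBf=2$.

(ii) Apply (i) with $2c$ in place of $c$. Add one row and column to $Q-B$ so that all row sums are zero. The result is a signed Laplacian. In the first case, removing the new node and $k$ others leaves a positive definite matrix. In the second case, any set of at most $c(k+1)\le2ck$ inputs leaves a matrix that contains a principal submatrix of $Q-B$ with a negative eigenvalue. ∎

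## 7 Conclusions and Future Work

This paper showed that the best stability margin achievable with $k$ inputs can be approximated within an absolute constant in every signed network, using at most $k$ inputs. It can be matched within $1+\epsilon$ using $O(k/\epsilon)$ inputs. These results give spectrum-independent guarantees for the submatrix selection problem of [1], measured against solutions that have some margin. Unless P = NP, no constant-factor guarantee is possible against solutions with no margin, and the theorems do not extend to energy terms in three variables.

Several questions remain. The best factor for (5) lies between $4/3$ and our very large constant, and a much smaller constant will probably require an analysis that avoids compounding the losses of successive pruning steps. We have not shown that the dependence on $1/\epsilon$ in Theorem 2 is optimal. It would also be useful to replace the two semidefinite programs by Laplacian solvers, and to allow inputs with unequal costs.
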